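# Exact Bias and Risk of Pseudo-Likelihood Estimation for Block Multivariate Von Mises Distributions in High Dimension

Claude

*Autonomous unpublished manuscript*

Simulations indicate that the pseudo-likelihood estimator of the multivariate von Mises distribution overestimates its parameters in small samples, and that a Frobenius penalty can compensate. We determine the exact limit of these estimators when the sample size $N$ and the dimension $p$ grow proportionally and all $p(p+1)/2$ parameters are fitted jointly. We assume that the mean directions are known and that the angles form independent, identically distributed blocks of fixed size, with arbitrary interactions inside a block. For a squared Frobenius penalty whose weights and target repeat from block to block, a finite system of equations gives the bias, the risk, and the Gaussian law of the estimated interactions between blocks. Without a penalty, the system gives the limit in probability of each block and the Gaussian law, provided that $\lim p/N<1$. In that range, and for independent angles, we prove that the concentration is overestimated and that a weak added interaction is multiplied by an explicit factor greater than one.

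## 1. INTRODUCTION

Many measurements consist of several angles at once, such as the torsion angles of a protein or the directions of the dendrites of a neuron. Directional statistics[1] describes their dependence with the multivariate von Mises distribution.[2] Its normalizing constant is not available in closed form, so it is usually fitted by maximizing the pseudo-likelihood.[3]

Rodriguez-Lujan, Larrañaga, and Bielza[4] simulated this estimator with two to five samples per variable. They found that it overestimates the parameters, that the bias of the interactions grows linearly with their size, and that a weighted Frobenius penalty reduces the error. They proved consistency in fixed dimension and asked for an analytical study that could guide the choice of the penalty. The effects they observed vanish when the dimension is fixed and the sample grows. They persist when the sample size $N$ is proportional to the dimension $p$, and this is the regime that we study.

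Exact proportional asymptotics are known for robust regression[5,6] and for logistic regression, where Sur and Candès[7] showed that maximum likelihood inflates the coefficients. The guarantees for pseudo-likelihood in graphical models are of a different kind: they establish consistency or bound the sample complexity.[8,9] The work closest to ours uses the nonrigorous replica method for Ising models and fits each variable separately.[10,11] Bachschmid-Romano and Opper[10] point out that their method cannot evaluate even a final symmetrization of the separate fits. The joint estimator is harder still. Symmetry couples its $p$ regressions, each observation is both a response and a covariate, and there are of order $p^2$ unknowns. To our knowledge, its exact asymptotics have not been obtained for a non-Gaussian graphical model.

We obtain them when the mean directions are known and the true distribution is a product of identical blocks of any fixed size. The interactions inside a block may be arbitrarily strong, and the estimator need not know the blocks. Theorem 1 gives the bias, the fluctuations between blocks, and the risk under a squared Frobenius penalty that repeats from block to block, for every ratio $p/N$. Theorem 2 treats the unpenalized estimator when $\lim p/N<1$. In that range, Theorem 3 proves overestimation of the concentration at independence and a linear bias law for a single weak interaction. It also shows that some penalty level cancels the linear bias.

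The proof expands functions of the sample in graph matrices,[12] in the spirit of traffic probability[13] and of the diagram analysis of vector iterations.[14,15] The splitting of an entrywise nonlinearity into a linear part and free noise is familiar from nonlinear random matrix theory.[16,17] Our equations match the moments of two auxiliary models, as in expectation consistent inference and vector approximate message passing.[18,19] Reaching a convex estimator through such an iteration is also an established strategy.[6,20] What is new is to carry it out when the unknown is a full symmetric matrix and the design is the response matrix itself.

Section 2 defines the estimators and the limit equations, and Section 3 develops the diagram calculus. Sections 4 and 5 deal with the penalized and the unpenalized estimator. Section 6 derives closed forms and the overestimation results, and Section 7 discusses what remains open.

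## 2. THE MODEL AND ITS LIMIT EQUATIONS

### 2.1. Definition of the Estimators

With mean directions equal to zero, the multivariate von Mises density is proportional to $\exp\{\sum_j\kappa_j\cos\theta_j+\frac12 s\Lambda s^T\}$. Here $s=\sin\theta$ is a row vector and $\Lambda$ is symmetric with zero diagonal. We identify the parameters with $P=\operatorname{diag}(\kappa)-\Lambda$.

Throughout, we assume the following *block model*. The dimension is $p=kn$ with $k$ fixed. The true parameter is $P^*=I_n\otimes P_0$, where $P_0$ is any fixed symmetric $k\times k$ matrix with positive diagonal. We observe $N$ independent samples, and $p/N\to\gamma\in(0,\infty)$ as $n\to\infty$.

Let $S=(\sin\theta_{ij})$ be the $N\times p$ matrix of sines. Up to a constant, the negative log pseudo-likelihood is

$$
L(P)=\sum_{i,j}\ell\big(\kappa_j,(S\Lambda)_{ij};\theta_{ij}\big),\qquad
\ell(\kappa,y;\theta)=\log I_0(r)-\kappa\cos\theta-y\sin\theta, \tag{1}
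$$

where $r=(\kappa^2+y^2)^{1/2}$. With $A_1=I_1/I_0$, the gradient of $\ell$ is $(\kappa,y)A_1(r)/r-(\cos\theta,\sin\theta)$, whose norm is at most 2. Its Hessian is the covariance matrix of a random unit vector, so it is positive definite and at most $I$. We also recall that $A_1(r)/r$ is strictly decreasing for $r>0$.

We study the minimizer $\hat P=\operatorname{diag}(\hat\kappa)-\hat\Lambda$, over all symmetric matrices, of

$$
L(P)+\tfrac N2\|(P-\Phi)\circ H\|_F^2. \tag{2}
$$

The target is $\Phi=I_n\otimes\Phi_0$, with $\Phi_0$ symmetric. In the *penalized case*, every diagonal block of $H$ equals a fixed symmetric matrix $H_0$ with positive entries, and all other entries equal $\sqrt\nu>0$. Uniform weights with a scalar target are included, and these use no knowledge of the blocks. In the *unpenalized case*, $H=0$ and $\nu=0$, and we always assume $\gamma<1$.

The penalty of Ref. 4 is not squared. By the stationarity equations, $\hat P$ also minimizes $L(P)+t\|(P-\Phi)\circ H\|_F$ for $t=N\|(\hat P-\Phi)\circ H\|_F$, so squaring only reparametrizes the path of estimators.

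LEMMA 1. *There are $c,C>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. We have $\|S\|_{op}\le C\sqrt N$. If $\gamma<1$, then for every $u\in\mathbb R^p$ at least $cN$ coordinates of $Su$ have modulus at least $c\|u\|$.*

*Proof.* The norm bound is standard, since $S$ consists of $k$ matrices, each with independent, bounded, centered entries. It implies that moving $u$ by a distance $\eta$ changes at most $C^2\eta^2N/t^2$ coordinates of $Su$ by more than $t$. For the second claim we split the unit sphere as Rudelson and Vershynin do.[21]

For a unit vector $u$, the coordinates of $Su$ are independent, with variance bounded below and bounded fourth moment. By the Paley–Zygmund inequality, at least $c_1N$ of them exceed $c_1$ in modulus, except with probability $e^{-c_2N}$. Fix a small $\eta$. For small $\delta$, the unit vectors within $\eta$ of a vector supported on $\delta n$ blocks have a $4\eta$-net with at most $e^{c_2N/2}$ points. A union bound proves the claim for these vectors.

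For any other unit vector, the blocks of norm at most $(\delta n)^{-1/2}$ together have norm at least $\eta$. Conditionally on the other blocks, the Berry–Esseen theorem gives $\Pr(|(Su)_i|\le2t)\le C_1t$ for fixed $t$ and large $n$. Choose $\varepsilon>0$ with $1-2\varepsilon>\gamma$. The probability that fewer than $2\varepsilon N$ coordinates exceed $2t$ in modulus is at most $2^N(C_1t)^{(1-2\varepsilon)N}$. A net of mesh $t\sqrt\varepsilon/C$ has at most $(C_2/(t\sqrt\varepsilon))^p$ points, so the union bound succeeds for small $t$. □

We call this the *good event*. When $\gamma<1$, it includes the bound $\|Su\|\ge c^{3/2}\sqrt N\|u\|$.

### 2.2. Two Auxiliary Models

We index blocks by $a,b$. An $N\times p$ matrix $X$ is an array of row vectors $X_{ia}\in\mathbb R^k$, and multiplication on the right by a $k\times k$ matrix acts on each of them. We write $[X,X']$ for the limit in probability of $(Nn)^{-1}\sum_{i,a}X_{ia}^TX'_{ia}$.

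The *local model* describes one block of one sample. Let $\theta$ have the $k$-variate distribution with parameter $P_0$, and let $s=\sin\theta$. For a symmetric $k\times k$ matrix $Q=\operatorname{diag}(\kappa)-\Lambda_Q$, put

$$\ell_Q(\psi;\theta)=\sum_{l=1}^k\ell\big(\kappa_l,(s\Lambda_Q)_l+\psi_l;\theta_l\big).$$

Given $k\times k$ matrices $T\succeq0$, $R$, and $\Omega\succeq0$, draw $\xi\sim\mathcal N(0,\Omega)$ independently of $\theta$ and solve

$$
\psi+gT=\xi+sR,\qquad g=\nabla_\psi\ell_Q(\psi;\theta). \tag{3}
$$

The solution exists and is unique, because $gT^{1/2}$ is the minimizer of $\frac12\|x\|^2+\ell_Q(\xi+sR-xT^{1/2};\theta)$. Let $V=\nabla^2_\psi\ell_Q(\psi;\theta)$, so that $0\prec V\preceq I$. Differentiation gives $\partial g/\partial\xi=(V^{-1}+T)^{-1}$. Thus $\psi$ and $g$ are Lipschitz in $\xi$. They are odd in $(\theta,\xi)$ and therefore centered.

The *linear model* keeps the whole matrix $S$ but has a quadratic loss. For a symmetric $Y$ with zero diagonal blocks, let $\mathcal AY=SY$. Let $\mathcal A^*G$ be $(S^TG+G^TS)/(2N)$ with its diagonal blocks deleted. Given $k\times k$ matrices $D\succ0$ and $B$, and an $N\times p$ matrix $Z$, solve

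$$
\nu Y+\mathcal A^*G=0,\qquad \Psi=\mathcal AY,\qquad G=\Psi D+SB+Z. \tag{4}
$$

Unless stated otherwise, $Z=W\Gamma^{1/2}$, where $\Gamma\succeq0$ and $W$ is a matrix of independent random signs, independent of the data. Let $\varrho$ be the limit in probability of $\|Y\|_F^2/p$. Let $J(D)$ be the value of $[W,G]$ when $B=0$ and $Z=WD$. Section 3 shows that these limits exist.

The *limit equations* for the $k\times k$ matrices $(Q,T,R,\Omega,D,B,\Gamma)$ require the two models to agree:

$$
(D^{-1}+T)^{-1}=\mathbb E(V^{-1}+T)^{-1}=J(D), \tag{5}
$$

$$
\mathbb E\,s^Tz=0,\quad \mathbb E\,z^Tz=\Gamma,\qquad\text{where } z=g-\psi D-sB, \tag{6}
$$

$$
[S,X]=0,\quad [X,X]=\Omega,\qquad\text{where } X=\Psi+GT-SR, \tag{7}
$$

$$
\mathbb E\,\nabla_Q\ell_Q(\psi;\theta)+(Q-\Phi_0)\circ H_0\circ H_0=0. \tag{8}
$$

In (8), the gradient is taken at fixed $\psi$, for the Frobenius inner product on symmetric matrices.

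## 3. A CALCULUS FOR MATRIX FUNCTIONS OF THE SAMPLE

### 3.1. Definition of Diagrams

The variables $\zeta_{ia}=(\theta_{ia},W_{ia})$ are independent and identically distributed. Choose an orthonormal basis $\phi_1,\phi_2,\dots$ of their centered square-integrable functions. We take the basis continuous, with $\phi_1,\dots,\phi_k$ spanning the $k$ sines.

A *diagram* $\chi$ is a finite simple bipartite graph on sample vertices and block vertices, whose edges carry labels from this basis. It has two distinct, ordered *terminals*, the second of which is a block vertex. The remaining vertices are *inner*. We require that no inner vertex be isolated and that every edge lie on a simple path between the terminals. The diagram is *rectangular* if its first terminal is a sample vertex, and *square* otherwise.

If $\chi$ has $m$ inner sample vertices and $m'$ inner block vertices, its matrix is

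$$
M_\chi(x,b)=N^{-m/2}n^{-m'/2}\sum_{\iota}\prod_{e}\phi_e(\zeta_{\iota(e)}). \tag{9}
$$

The sum runs over injective assignments of indices to vertices that send the terminals to $x$ and $b$. Square diagrams have zero diagonal.

A *component* is a connected component of the inner vertices, together with its edges to the terminals. Each component touches both terminals. An edge between the terminals is *direct*. A diagram is *connected* if it has one component and no direct edge.

Two terms in sums of the form (9) are uncorrelated unless they use the same labelled edges. Consequently,

$$
\mathbb E\,M_\chi(x,b)M_{\chi'}(x,b)\to\langle\chi,\chi'\rangle, \tag{10}
$$

the number of isomorphisms from $\chi$ to $\chi'$ that preserve terminals, vertex types, and labels. For the same reason, (9) has bounded second moment for any graph with bounded centered labels and no isolated inner vertex.

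This gives a *counting rule* for products. Split the product according to which indices coincide. On each repeated edge, write the product of the labels as its mean plus a centered function. In a resulting term, an isolated inner vertex needs a factor of order $n^{-1}$, and any other inner vertex needs $n^{-1/2}$. A term with a spare factor $n^{-1/2}$ is negligible. The rule also shows that all moments of these sums are bounded, so negligible terms remain negligible in further entrywise products.

For a sequence of random $N\times n$ or $n\times n$ matrices, let $\|X\|^2$ be the upper limit of the expected mean square of the entries. After null sequences are identified with zero, this space is complete by a diagonal argument. Let $\mathcal H$ and $\mathcal H'$ be the closed spans of the nonempty rectangular and square diagrams. By (10) they are Hilbert spaces, and

$$\mathcal H=\mathcal S\oplus\mathcal G\oplus\mathcal Z.$$

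Here $\mathcal S$ is spanned by the single edges labelled $\phi_1,\dots,\phi_k$, and $\mathcal G$ by the connected diagrams. The other diagrams span $\mathcal Z$. Each of them is either a single edge with a different label, or has degree at least two at both terminals.

### 3.2. Entrywise Functions

LEMMA 2.

*(i) At a fixed position, off the diagonal in the square case, the entries of finitely many connected diagrams converge with all moments to a centered Gaussian vector with covariance (10).*

*(ii) The column means of any element of $\mathcal H$ tend to zero in mean square, on average over the columns. Empirical inner products converge in probability in $\mathcal H$ and $\mathcal H'$.*

*(iii) Let $\xi\in\mathcal G^m$, and let $\xi^\circ$ be a centered Gaussian vector with the same Gram matrix, independent of $\zeta$. Let $F(\zeta,x)$ be continuous and uniformly Lipschitz in $x$, with $\mathbb EF(\zeta,\xi^\circ)=0$. Then $F(\zeta,\xi)$, evaluated entrywise, belongs to $\mathcal H$. The inner product of two such elements is $\mathbb E\,F(\zeta,\xi^\circ)F'(\zeta,\xi^\circ)$. The $\mathcal G$-component of $F(\zeta,\xi)$ is $\sum_t\mathbb E[\partial_tF(\zeta,\xi^\circ)]\,\xi_t$.*

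*Proof.* In the entrywise product of two diagrams, a merged pair of inner vertices carries a factor of order $n^{-1}$. A term therefore survives only if every merged vertex becomes isolated. All edges at such a vertex are then doubled with equal labels, so its inner neighbors are merged too.

Thus, in a surviving term, some whole components of one diagram cancel against isomorphic components of the other, once for each isomorphism. The rest is glued at the terminals, and the labels of direct edges are multiplied. Nonempty diagrams are centered. Hence the expectation of a product of connected diagrams converges to the sum over their pairings, which is Wick's formula. This proves (i).

In a nonempty diagram, the first terminal is not isolated. Averaging over it turns it into an inner vertex with a spare factor $n^{-1/2}$. This proves the first claim of (ii) for diagrams, and the second follows by applying the same argument to their entrywise products. Both claims extend by density.

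For (iii), first let $\xi$ be a finite combination of connected diagrams. Its entry at $(i,a)$ is independent of $\zeta_{ia}$, because there is no direct edge. Approximate $F$ in $L^2(\zeta,\xi^\circ)$ by centered polynomials in $x$ with coefficients in the span of $1,\phi_1,\phi_2,\dots$. By the product rule, these polynomials give elements of $\mathcal H$. By (i), the approximation errors and inner products converge to their Gaussian values. The Lipschitz property extends the result to all $\xi$.

Finally, apply the inner product formula to $\xi$ together with an arbitrary element of $\mathcal G$. Gaussian integration by parts then gives the $\mathcal G$-component. □

### 3.3. Products with the Data Matrix

We regard an $N\times p$ matrix as $k$ matrices of size $N\times n$, so that $S\in\mathcal S^k$ and $W\in\mathcal Z^k$. Let $\mathcal Y$ consist of the symmetric $Y$ with zero diagonal blocks for which the $k^2$ coordinate matrices of $\sqrt n\,Y$ lie in $\mathcal H'$. The squared norms on $\mathcal H^k$ and $\mathcal Y$ are $\lim\mathbb E\|X\|_F^2/(Nn)$ and $\lim\mathbb E\|Y\|_F^2/n$.

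Multiplication by the indicator of the good event fixes every diagram, and hence every element of these spaces. We may therefore set all matrices to zero off that event. Then $\mathcal A$ is bounded with adjoint $\mathcal A^*$, and it is bounded below if $\gamma<1$.

Let $\mathcal D$ denote right multiplication by $D$. The solution of (4) satisfies

$$
G=\mathcal J\big((SB+Z)D^{-1}\big),\qquad
\mathcal J=\mathcal D-\mathcal D\mathcal A(\nu+\mathcal A^*\mathcal D\mathcal A)^{-1}\mathcal A^*\mathcal D. \tag{11}
$$

The next lemma says that the linear model treats every element of $\mathcal Z^k$ as independent noise, even when that element is a function of $S$.

LEMMA 3. *The operators $\mathcal A$ and $\mathcal A^*$ act between $\mathcal Y$ and $\mathcal H^k$. For $Z\in\mathcal Z^k$, the solution of (4) has the following properties.*

*(i) The coordinates of $Y$ lie in the closed span of the connected square diagrams.*

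*(ii) The parts driven by $SB$ and by $Z$ are orthogonal. All inner products among the coordinates of $S,Z,\Psi,G$, and among those of $Y$, depend on $Z$ only through $[Z,Z]$.*

*(iii) The $\mathcal S$-component of $G$ does not depend on $Z$, and its $\mathcal Z$-component is $ZD^{-1}J(D)$.*

*Proof.* The two operators are built from transposition and from left multiplication by $n^{-1/2}(\phi_m(\zeta_{ia}))$ or its transpose, where $m\le k$. The diagonal of a square result is deleted.

In such a product with $M_\chi$, the first terminal $x$ of $\chi$ becomes a summation index, and a new terminal is joined to $x$ by an edge labelled $\phi_m$. If the new terminal is distinct from the vertices of $\chi$, we obtain $\chi$ *extended* by this edge.

Otherwise the new terminal coincides with an inner vertex. That vertex is no longer summed, which leaves a spare factor $n^{-1/2}$. The term survives only if another inner vertex becomes isolated. Only the new edge can be doubled. Hence $x$ must have degree one in $\chi$, and its edge must have label $\phi_m$ and lead to that inner vertex. The term is then $\chi$ *shortened* by this edge. Both operations produce nonempty diagrams, and their limiting coefficients do not depend on $\chi$. This proves the first assertion.

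A *word* is obtained from a diagram in $\mathcal Z$, its *core*, by attaching at each terminal a possibly empty path with labels among $\phi_1,\dots,\phi_k$. Its *pattern* records the two label sequences and which free end is the first terminal.

By the description of $\mathcal Z$, shortening never removes an edge of the core. For the same reason, the core and the pattern can be recovered by stripping edges from both ends. By (10), two words are orthogonal if their patterns differ, and otherwise their inner product is that of their cores. The closed span of the words is therefore

$$\ell^2(\text{patterns})\otimes\mathcal Z,$$

and extension, shortening, and transposition act on the first factor only. These operations also preserve the closed span of the paths labelled by $\phi_1,\dots,\phi_k$, which is orthogonal to all words.

The inverse in (11) is a norm-convergent Neumann series, so it has the same structure. The input $SB$ produces paths and the input $Z$ produces words, which gives (ii). Every path with at least two edges is connected, and so is every word with a nonempty attached path. This gives (i). It also shows that the $\mathcal S$-component of $G$ comes from $SB$ alone, and that the $\mathcal Z$-component is $Z$ times a fixed matrix. Taking $Z=WD$ identifies that matrix. □

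In particular, the compression of the self-adjoint operator $\mathcal J$ to $\mathcal Z^k$ is right multiplication by $J(D)$. By (11), all limits in the linear model are continuous in $(\nu,D,B,\Gamma)$, including at $\nu=0$ when $\gamma<1$.

## 4. THE PENALIZED ESTIMATOR

### 4.1. An Almost Stationary Point

Both auxiliary models obey the relations $G=\Psi D+SB+Z$ and $X=\Psi+GT-SR$. In the local model, $(\psi,g,z,\xi)$ take the place of $(\Psi,G,Z,X)$. Put $J=(D^{-1}+T)^{-1}$. Solving the relations gives, up to terms equal to $S$ times a fixed matrix,

$$
\Psi=(X-ZT)JD^{-1},\qquad G=XJ+ZD^{-1}J. \tag{12}
$$

We now show that the two models can be realized by the same random matrices. This step covers both the penalized and the unpenalized case.

PROPOSITION 1. *Fix a solution of (5)–(8). There exist $\xi\in\mathcal G^k$ and $Z\in\mathcal Z^k$, with Gram matrices $\Omega$ and $\Gamma$, such that the entrywise solution $(\psi,g)$ of (3) equals the solution $(\Psi,G)$ of (4). For the corresponding $Y$, put*

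$$P^\circ=I_n\otimes Q-Y.$$

*On the good event, the gradient of (2) at $P^\circ$ has Frobenius norm $o(N\sqrt n)$ in mean square.*

*Proof.* Let $\Xi$ be the closed set of all $\xi\in\mathcal G^k$ with Gram matrix $\Omega$.

Given $\xi\in\Xi$, apply (3) entrywise and form $z$ as in (6). By Lemma 2 and (5), the $\mathcal G$-component of $g$ is $\xi J$. By (12), $z$ has no $\mathcal G$-component. Equation (6) then shows that $z\in\mathcal Z^k$, with Gram matrix $\Gamma$.

Conversely, given $Z\in\mathcal Z^k$ with Gram matrix $\Gamma$, solve (4) and form $X$ as in (7). By Lemma 3 and (5), the $\mathcal Z$-component of $G$ is $ZD^{-1}J$. By (12), $X$ has no $\mathcal Z$-component. Lemma 3(ii) and (7) then show that $X\in\Xi$. In particular, $\Xi$ is nonempty, and the composition $\xi\mapsto z\mapsto X$ maps it into itself.

We claim that this map is a contraction. Let $\Delta$ denote the difference between two runs of either step. Since $\mathcal G\perp\mathcal Z$ and $TJD^{-1}=D^{-1}JT$, Equation (12) gives

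$$
\langle\Delta\Psi,\Delta G\rangle=|\Delta X|_1^2-|\Delta Z|_2^2,\qquad
|X|_1=\|XJD^{-1/2}\|,\quad |Z|_2=\|ZD^{-1}JT^{1/2}\|.
$$

In the local step, $g$ is the gradient of a convex function with Hessian at most $I$. Therefore

$$
\langle\Delta\psi,\Delta g\rangle\ge\|\Delta g\|^2\ge\|\Delta\xi\,J\|^2\ge\lambda_{\min}(D)\,|\Delta\xi|_1^2 .
$$

In the linear step, $\langle\Delta\Psi,\Delta G\rangle=-\nu\|\Delta Y\|^2\le0$. Together,

$$|\Delta X|_1^2\le|\Delta z|_2^2\le(1-\lambda_{\min}(D))\,|\Delta\xi|_1^2 .$$

Banach's theorem gives a fixed point. There, (12) shows that $(\psi,g)=(\Psi,G)$.

It follows that $g$ is the entrywise gradient of the loss at $\mathcal AY$. The gradient of (2) with respect to $Y$, divided by $N$, thus represents $\nu Y+\mathcal A^*G$, which is zero in $\mathcal Y$. By (8), the gradient with respect to a diagonal block, divided by $N$, is a column mean of the centered function $\nabla_Q\ell_Q-\mathbb E\nabla_Q\ell_Q$. Lemma 2 shows that these column means are negligible. □

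### 4.2. Bias, Variance, and Risk

THEOREM 1. *Assume the block model with $\gamma\in(0,\infty)$, in the penalized case. Then (5)–(8) have a solution, and every solution satisfies the following.*

*(i) Each diagonal block $\hat P_{aa}$ converges to $Q$ in mean square.*

*(ii) For $a\ne b$, the block $\sqrt N\,\hat\Lambda_{ab}$ converges in law to a centered Gaussian matrix, which is also the limit of $\sqrt N\,Y_{ab}$ in the linear model.*

*(iii) The risk satisfies*

$$
\frac1p\,\mathbb E\|\hat P-P^*\|_F^2\longrightarrow\frac1k\|Q-P_0\|_F^2+\varrho .
$$

*In particular, $Q$ and $\varrho$ are the same for all solutions.*

*Proof.* We obtain a solution from Brouwer's theorem. Put $c_0=\|\mathcal A\|^2/\nu$. Since $\mathcal J=(\mathcal D^{-1}+\mathcal A\mathcal A^*/\nu)^{-1}$, we have

$$(D^{-1}+c_0I)^{-1}\preceq J(D)\preceq D.$$

Hence $T=J(D)^{-1}-D^{-1}$ satisfies $0\preceq T\preceq c_0I$. The compression of $\mathcal J$ to $\mathcal S^k$ is positive definite. So for each $B_*$ there is exactly one $B$ for which the $\mathcal S$-component of $G$ is $SB_*$.

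Consider the compact convex set of $(Q,D,B_*,\Gamma)$ with $\varepsilon I\preceq D\preceq I$, $\Gamma\succeq0$, and $\|Q\|,\|B_*\|,\|\Gamma\|\le C_1$. From a point of this set, compute $T$ and $B$ as above, and $R$ and $\Omega$ from (7). Run the local model, and define a new point as follows:

- $D'$ solves $(D'^{-1}+T)^{-1}=J'$, where $J'=\mathbb E(V^{-1}+T)^{-1}$.
- $B'$ and $\Gamma'$ solve (6) with $D'$ in place of $D$.
- $B_*'=(\mathbb Es^Ts)^{-1}\mathbb Es^Tg$.
- $Q'$ solves (8) with the expectation held fixed.

This map is continuous. Since $V\preceq I$, we have $J'\preceq D'\preceq I$. The gradient of $\ell$ is bounded, so $Q'$ and $B'_*$ are bounded. The decomposition (12) of $g$ is orthogonal, by Gaussian integration by parts. Together with $(D'^{-1}J')^{-1}=I+TD'$, it gives $\operatorname{tr}\Gamma'\le4k(1+c_0)^2$. None of these bounds involves $C_1$ or $\varepsilon$, so we can fix $C_1$.

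It remains to choose $\varepsilon$. In the linear model, the $\mathcal G$-components satisfy $G_{\mathcal G}=\Psi_{\mathcal G}D$. Hence

$$
\|\Psi\|^2\le c_0\nu\|Y\|^2=-c_0\langle\Psi,G\rangle\le c_0\|\Psi\|\,\|SB_*+Z(I-TJ(D))\|.
$$

Thus $\Psi$, $G$, $R$, and $\Omega$ are bounded independently of $\varepsilon$, and so is $\mathbb E\|\psi\|^2$. It follows that $V\succeq c_1I$ with probability at least $1/2$, for some $c_1>0$ independent of $\varepsilon$. Therefore $D'\succeq\frac12(c_1^{-1}+c_0)^{-1}I$, and for small $\varepsilon$ the set is mapped into itself.

At a fixed point, both $\psi$ and $\Psi$ have regression coefficient $R-B_*T$ on the sines. Hence $B'=B_*-(R-B_*T)D=B$, and (5)–(8) all hold.

Now fix any solution. The objective (2) is strongly convex with modulus of order $N$. Proposition 1 therefore gives

$$
\mathbb E\|\hat P-P^\circ\|_F^2=o(n). \tag{13}
$$

The complement of the good event contributes nothing, because stationarity bounds $\|\hat P\|_F$ by a polynomial in $n$. Equation (13) and Lemma 3(ii) prove (iii). Exchangeability of the blocks gives (i).

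For (ii), use Lemma 3(i) to approximate $Y$ within $\eta$ by a finite combination $Y^\eta$ of connected diagrams. Both $\hat\Lambda$ and $Y^\eta$ are equivariant under permutations of the blocks. So (13) implies $\limsup n\,\mathbb E\|\hat\Lambda_{ab}-Y^\eta_{ab}\|_F^2\le\eta^2$. Lemma 2(i) gives a Gaussian limit on letting $\eta\to0$. The same argument applies to the linear model with $Z=W\Gamma^{1/2}$, and the covariances agree by Lemma 3(ii). □

## 5. THE UNPENALIZED ESTIMATOR

Without a penalty, the objective grows only linearly and is not strongly convex. We first bound it from below, and then control a possible small set of very large columns of $\hat P$ by truncation.

Put $\delta=1-|\sin\theta|$ and $x_-=\max(-x,0)$. The quantity $r-\kappa\cos\theta-y\sin\theta$ is at least $(\kappa\cos\theta)_-$, and it is also at least $\delta r-|\kappa|$. Moreover, $\log I_0(r)\ge r-\frac12\log(1+r)-C$. For $0<t\le\frac12$ we have $\log(1+r)\le t\delta r-\log(t\delta)$. Combining these inequalities gives

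$$
\ell(\kappa,y;\theta)\ge\tfrac12(\kappa\cos\theta)_--t|\kappa|+\tfrac t2\delta|y|+\tfrac12\log(t\delta)-C. \tag{14}
$$

We fix $t=\frac18\min_{l,\pm}\mathbb E(\pm\cos\theta_l)_-$, which is positive. Note also that $\mathbb E\delta^{-1/4}<\infty$, because the density is bounded.

THEOREM 2. *Assume the block model with $\gamma<1$ and $H=0$. With probability tending to one, $L$ has a unique minimizer $\hat P$. Equations (5)–(8) have a solution. For every solution, $\hat P_{aa}\to Q$ in probability, and conclusion (ii) of Theorem 1 holds.*

*Proof. Step 1: solving the equations.* For each $\nu>0$, take any solution with uniform weights $\sqrt\nu$ and $\Phi=0$. We show that these solutions lie in one compact set on which $D\succ0$. A subsequential limit as $\nu\to0$ then solves the unpenalized equations.

By convexity, (8), and Proposition 1,

$$
0=\mathbb E\,\ell_0(0;\theta)\ge\mathbb E\,\ell_Q(\psi;\theta)+\nu\|Q\|_F^2+\nu\|Y\|^2 .
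$$

By (14), the diagonal of $Q$ is bounded and the variables $y=s\Lambda_Q+\psi$ form a tight family. Hence there is $c_1>0$, independent of $\nu$, such that $V\succeq c_1I$ with probability at least $(1+\gamma)/2$.

Next, (11) gives

$$\langle X,\mathcal JX\rangle=\min_Y\big\{\|(X+\mathcal AY)D^{1/2}\|^2+\nu\|Y\|^2\big\}.$$

Take $X=WM$ for an arbitrary $k\times k$ matrix $M$. The columns of $\mathcal AY$ lie in the $p$-dimensional column space of $S$, which is independent of $W$. Projection onto its orthogonal complement yields $J(D)\succeq(1-\gamma)D$. By (5), it follows that $T\preceq\gamma J^{-1}$, and hence

$$
\gamma I\succeq T^{1/2}JT^{1/2}\succeq\frac{1+\gamma}2\,T(c_1^{-1}I+T)^{-1}.
$$

Since $\gamma<(1+\gamma)/2$, the matrix $T$ is bounded. Then (5) gives $cI\preceq J\preceq D\preceq I$.

The variables $\xi+s(R+\Lambda_Q)=y+gT$ are tight, and the two summands on the left are independent and symmetric. So $\Omega$ and $R+\Lambda_Q$ are bounded, and hence so is $\mathbb E\|y\|^2$. By Proposition 1, $y$ is represented by $S(Y+I_n\otimes\Lambda_Q)$. As $S/\sqrt N$ is bounded below, $\Lambda_Q$ is bounded. The bounds on $R$, $B$, and $\Gamma$ follow.

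*Step 2: a bound on the minimizer.* Let $P_j$ be the $j$th column of $P$, and let $L_j$ be the part of (1) with index $j$. With probability tending to one, for all $j$ and $P$,

$$
c\|P_j\|-C\le L_j(P)/N\le C\|P_j\|. \tag{15}
$$

The upper bound follows from $\ell\le2r$ and Lemma 1. For the lower bound, average (14) over $i$. Exponential inequalities control the averages of $(\pm\cos\theta_{ij})_-$ and $\log\delta_{ij}$ for all $j$ at once. They also show that, for a small $\delta_0$, every column has fewer than $cN/2$ entries with $\delta_{ij}<\delta_0$, where $c$ is the constant of Lemma 1. That lemma then bounds the average of $\delta_{ij}|(S\Lambda)_{ij}|$ below by a multiple of $\|\Lambda_j\|$.

Thus $L$ is coercive. It is strictly convex because $S$ has full column rank, so $\hat P$ exists and is unique. From $L(\hat P)\le L(0)=0$ we get $\sum_j\|\hat P_j\|\le Cp$.

*Step 3: truncation.* Fix $0<\varepsilon<1$. We have $\sum_{m\ge0}2^m\#\{j:\|\hat P_j\|>2^m\}\le Cp$. So there is $K\in[1,2^{C/\varepsilon}]$ for which the set $E=\{j:\|\hat P_j\|>K\}$ satisfies $K|E|\le\varepsilon p$.

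Let $P'$ be $\hat P$ with its $E\times E$ submatrix set to zero. The columns outside $E$ are unchanged. By symmetry and the Cauchy–Schwarz inequality,

$$
\|P'\|_F^2\le2\sum_{j\notin E}\|\hat P_j\|^2\le CKp,\qquad
\sum_{j\in E}\|P'_j\|\le C\sqrt\varepsilon\,p .
$$

Now (15) gives $L(P')\le L(\hat P)+C\sqrt\varepsilon Np$.

Fix any solution of the equations, and take $P^\circ=\operatorname{diag}(\kappa^\circ)-\Lambda^\circ$ from Proposition 1. Since $L(\hat P)\le L(P^\circ)$ and $\|P'-P^\circ\|_F=O_P(\sqrt p)$,

$$
L(P')-L(P^\circ)-\langle\nabla L(P^\circ),P'-P^\circ\rangle\le C\sqrt\varepsilon Np+o_P(Np).
$$

The left side is a sum of nonnegative Bregman divergences of $\ell$, one for each $(i,j)$. By strict convexity, such a divergence is bounded away from zero when its base point lies in a compact set and the other point is at least a fixed distance away. The base points $(\kappa_j^\circ,(S\Lambda^\circ)_{ij})$ have bounded mean square. Also, $|E|\le\varepsilon p$ and $\varepsilon$ is arbitrary. Hence, for every $\eta>0$, only $o_P(Np)$ pairs satisfy

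$$|\hat\kappa_j-\kappa^\circ_j|+\big|\big(S(\hat\Lambda-\Lambda^\circ)\big)_{ij}\big|>\eta.$$

By Lemma 1, $\|\hat P_j-P^\circ_j\|\le C\eta$ for all but $o_P(p)$ columns. Consequently, $\|\hat P_{aa}-Q\|_F$ and $\sqrt n\,\|\hat\Lambda_{ab}-Y_{ab}\|_F$ exceed any fixed threshold for only a vanishing proportion of the indices. Exchangeability and approximation by $Y^\eta$ finish the proof as in Theorem 1. □

## 6. AN APPLICATION: OVERESTIMATION NEAR INDEPENDENCE

### 6.1. Closed Form of the Equations

Let $k=1$, so that the angles are independent with concentration $\kappa_0>0$. Put $v=\mathbb Es^2=A_1(\kappa_0)/\kappa_0$. We write the unknowns as

$$Q=\bar\kappa,\quad T=\tau,\quad R=\rho,\quad\Omega=\sigma^2,\quad D=d,\quad B=-du,\quad\Gamma=d^2\omega^2.$$

Let $x,x'$ be independent Marchenko–Pastur variables with ratio $\gamma$ and mean one. Put $\bar x=(x+x')/2$ and $\eta=\nu/(dv)$, and define

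$$
f(x)=1-\frac{(x+\eta)^{-1}}{\mathbb E(x+\eta)^{-1}},\qquad \beta=\mathbb E\,xf(x),\qquad
q_m=\frac\gamma2\,\mathbb E\Big(\frac{\bar x}{\bar x+\eta}\Big)^m .
$$

PROPOSITION 2. *For $k=1$, we have $J(d)=d(1-q_1)$ and*

$$
\varrho=u^2\,\mathbb Ef(x)^2+\frac{\gamma\omega^2}{2v}\,\mathbb E\frac{\bar x}{(\bar x+\eta)^2}. \tag{16}
$$

*Given (5), Equation (7) is equivalent to*

$$
(1-q_1)\rho=(\beta-q_1)u,\qquad
(1-q_1)^2\sigma^2=vu^2\big(\mathbb E\,xf(x)^2-\beta^2\big)+\omega^2(q_2-q_1^2). \tag{17}
$$

*In the unpenalized case, the whole system reduces to four equations for $(\bar\kappa,\tau,\rho,\sigma)$:*

$$
\bar\kappa\,\mathbb E\frac{A_1(r)}r=A_1(\kappa_0),\quad
\mathbb E\frac{\tau V}{1+\tau V}=\frac\gamma2,\quad
\mathbb E\,\psi s=(2-\gamma)v\rho,\quad
\mathbb E\,\psi g=0. \tag{18}
$$

*Here $r=(\bar\kappa^2+\psi^2)^{1/2}$, $g=\psi A_1(r)/r-s$, and $\psi+\tau g=\xi+\rho s$ with $\xi\sim\mathcal N(0,\sigma^2)$.*

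*Proof.* Put $\hat\Sigma=S^TS/(Nv)$. Its spectral distribution converges to the Marchenko–Pastur law, and so does its spectral measure at a fixed coordinate vector.[22] Since $\mathbb Ef(x)=0$, exchangeability shows that the diagonal of $f(\hat\Sigma)$ is negligible.

The function $(x+\eta)f(x)-x$ is constant. Substitution in (4) therefore shows that the part of $Y$ driven by $SB$ is $uf(\hat\Sigma)$, up to a null sequence. It contributes $vu\beta$ to $\langle\Psi,S\rangle$, $vu^2\mathbb Exf(x)^2$ to $\|\Psi\|^2$, and the first term to (16).

Let $x_1,\dots,x_p$ be the eigenvalues of $\hat\Sigma$. On symmetric matrices, the map $Y\mapsto v(\hat\Sigma Y+Y\hat\Sigma)/2$ has eigenvalues $v(x_j+x_l)/2$ for $j\le l$. The operator $\mathcal A^*\mathcal A$ is its compression to a subspace of codimension $p$. It has $(\gamma/2+o(1))Np$ eigenvalues, whose limit law is that of $v\bar x$ by interlacing.

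Averaging over $W$ turns quadratic forms into traces. This gives $J(d)=d(1-q_1)$ and the second term of (16). It also shows that the part of $\Psi$ driven by $Z$ has squared norm $\omega^2q_2$ and $\mathcal Z$-component $-q_1Z/d$. By (5), $1+d\tau=1/(1-q_1)$. The $\mathcal S$- and $\mathcal G$-components of

$$X=(1+d\tau)\Psi+\tau Z-(\rho+d\tau u)S$$

now give (17).

For $\nu=0$, we have $\mathbb Ex^{-1}=(1-\gamma)^{-1}$ and $\mathbb Ex^{-2}=(1-\gamma)^{-3}$. Hence

$$f(x)=1-\frac{1-\gamma}x,\qquad \beta=\mathbb Exf(x)^2=\gamma,\qquad\mathbb Ef(x)^2=\frac\gamma{1-\gamma},\qquad q_1=q_2=q:=\frac\gamma2.$$

We can then eliminate $d=\gamma/((2-\gamma)\tau)$, $u=(2-\gamma)\rho/\gamma$, and $\omega^2=\mathbb E(g/d-\psi+us)^2$. The first three equations in (18) are (8), (5), and $\mathbb E\,sz=0$. Given these, (12) yields

$$\mathbb E\,\psi g=d\big[(1-q)^2\sigma^2-q(1-q)\omega^2-\gamma(1-\gamma)vu^2\big].$$

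So the fourth equation is equivalent to the second equation of (17). □

### 6.2. The Linear Bias Law

THEOREM 3. *Let $k=1$, in either the penalized or the unpenalized case, and put $\alpha=\gamma^{-1}\mathbb E\,\psi s=v\beta u/\gamma$.*

*(i) Add to the true model the single interaction $\Lambda_{12}=\Lambda_{21}=t/\sqrt N$, with $t$ fixed. Then*

$$\sqrt N\,(\hat\Lambda_{12}-\alpha\Lambda_{12})\longrightarrow\mathcal N(0,\varrho/\gamma)\quad\text{in law}.$$

*(ii) In the unpenalized case, for every $\kappa_0>0$ and $\gamma\in(0,1)$,*

$$
\bar\kappa>\kappa_0,\qquad
\alpha\ge\frac{A_1(\kappa_0)/\kappa_0}{A_1(\bar\kappa)/\bar\kappa}>1,\qquad
\frac\varrho\gamma\ge\frac{\alpha^2}{(1-\gamma)v^2}.
$$

*(iii) If $\gamma<1$, there is $\nu>0$ for which the penalty with uniform weights $\sqrt\nu$ and $\Phi=0$ gives $\alpha=1$.*

For comparison, the asymptotic variance of $\sqrt N\hat\Lambda_{12}$ in fixed dimension is $1/v^2$. Thus the variance remains inflated even after the estimate is divided by $\alpha$.

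*Proof.* (i) Under independence, the log likelihood ratio is $tU-t^2v^2/2+o_P(1)$, where $U=N^{-1/2}\sum_iS_{i1}S_{i2}$. The statistic $U$ is a multiple of an entry of a connected square diagram. The proofs of Theorems 1 and 2 therefore show that $(\sqrt N\hat\Lambda_{12},U)$ has a jointly Gaussian limit.

The variance of its first coordinate is $\varrho/\gamma$. By exchangeability, applied to the diagram approximations of $Y$, its covariance is

$$\lim p^{-2}\,\mathbb E\operatorname{tr}(YS^TS)=\gamma^{-1}\langle\Psi,S\rangle=\alpha .$$

By Le Cam's third lemma,[23] the limit under the alternative is shifted by $t\alpha$.

(ii) Put $w=A_1(r)/r$. The first equation in (18) shows that $\bar\kappa>0$. Hence $w\le\bar v:=A_1(\bar\kappa)/\bar\kappa$, with strict inequality when $\psi\ne0$.

By the proof of Proposition 2, $\Psi_0=Sf(\hat\Sigma)$ lies in the range of $\mathcal A$, and $\langle\Psi_0,S\rangle=\|\Psi_0\|^2=\gamma v$. By Proposition 1, $g=w\psi-s$ is orthogonal to that range. The last equation in (18) says that $\mathbb E\,w\psi^2=\mathbb E\,\psi s$. Therefore

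$$
(\gamma v)^2=\langle\Psi_0,w\psi\rangle^2\le\gamma v\,\mathbb E\,w^2\psi^2\le\gamma v\bar v\,\mathbb E\,\psi s=\gamma^2v\bar v\alpha .
$$

Thus $\alpha\ge v/\bar v$. In particular, $\psi$ is not almost surely zero. Then $A_1(\kappa_0)=\bar\kappa\,\mathbb Ew<A_1(\bar\kappa)$, so $\bar\kappa>\kappa_0$ and $\bar v<v$. The variance bound follows from (16), because $\alpha=vu$.

(iii) By (i), $\alpha$ is determined by $\nu$. Step 1 in the proof of Theorem 2 places the solutions for all $\nu>0$ in one compact set, and limits of solutions are solutions. Hence $\alpha$ is continuous on $[0,\infty)$. It exceeds one at $\nu=0$. It tends to zero as $\nu\to\infty$, because $\|Y\|\le2\|\mathcal A\|/\nu$. The intermediate value theorem completes the proof. □

## 7. CONCLUSION AND FUTURE WORK

For block models with known mean directions, we have reduced joint pseudo-likelihood estimation in the proportional regime to equations whose size does not depend on the dimension. Given the true block, they determine the limiting risk for each admissible target and confidence matrix, and so allow penalties to be compared exactly. Near independence, they prove the overestimation and the linear bias reported in Ref. 4.

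The proof of Theorem 1 uses little that is specific to angles: the symmetry of the blocks, and the convexity, smoothness, and bounded derivatives of the loss. It applies equally to Ising blocks without an external field, with loss $\log\cosh y-ys$.

Several questions remain. The counting rule relies on independence between blocks, so connected interaction graphs of growing size are not covered, and neither are estimated mean directions. For the unpenalized estimator we proved convergence in probability and in law, but not convergence of the mean square error. The equations determine the bias of strongly dependent blocks, but we proved its sign only at and near independence. Finally, choosing the penalty in practice requires an estimate of the risk in Theorem 1 from the data alone.
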